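\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage[centering]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\Hc}{\mathcal H}
\newcommand{\FF}{\mathbb F}
\newcommand{\GG}{\mathbb G}
\newcommand{\HH}{\mathbb H}
\newcommand{\Pc}{\mathcal P}
\newcommand{\AW}{\mathcal{AW}}
\newcommand{\MC}{\textup{MC}}
\newcommand{\cpl}{\textup{Cpl}}
\newcommand{\cplbc}{\cpl_{\rm bc}}
\newcommand{\agr}{\operatorname{agr}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}

\begin{document}

\title[Brenier's theorem on infinitely iterated Wasserstein spaces]{Brenier's Theorem on Infinitely Iterated Wasserstein Spaces and Adapted Transport in Continuous Time}
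\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Beiglb\"ock, Pammer and Schrott constructed transport regular measures on all finitely iterated Wasserstein spaces, and so obtained a Brenier theorem for processes with finitely many periods. We determine what happens for infinitely many periods. If the Wasserstein construction is iterated along a countable linearly ordered set, then a transport regular measure exists if and only if this set is well-ordered. In continuous time there is none, and no law on path space is transport regular for the adapted Wasserstein distance.

The obstruction is a single compact family of Brownian martingales. For every source process, almost every member of the family admits an optimal coupling that is not of Monge type. For a generic Brownian source, almost every member admits no optimal map at all. We also prove two forms of Brenier's theorem that do hold in continuous time. For a generic source and every target, all optimal couplings have the same barycentric projection, which is the gradient of a convex function. For a fixed Brownian target and a generic source, this gradient is the optimal map.

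\medskip
\noindent\emph{keywords: Brenier's theorem, Monge problem, iterated Wasserstein space, adapted optimal transport, Tsirelson's equation, hypercontractivity.}
\end{abstract}

\maketitle

\section{Introduction}

Let $(\mathcal X,d)$ be a separable metric space. A probability $\Lambda$ on $\mathcal X$ with finite second moment is called \emph{transport regular} if, for every probability $Q$ with finite second moment, the problem
\[
\inf_{\Pi\in\cpl(\Lambda,Q)}\int d^2\,d\Pi
\]
has exactly one minimizer, and this minimizer is induced by a map. By Brenier's theorem \cite{Br91}, absolutely continuous measures on Euclidean space have this property. So do non-degenerate Gaussian measures on a separable Hilbert space $H$ \cite{AGS}. Beiglb\"ock, Pammer and Schrott \cite{BPS} found transport regular measures on each of the spaces $\Pc_2^N(H)=\Pc_2(\ldots\Pc_2(H)\ldots)$. A point of $\Pc_2^N(H)$ describes a random variable that is revealed over $N$ periods, so their result is a Brenier theorem for adapted transport in finite discrete time. We ask whether it survives when there are infinitely many times.

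Fix a separable Hilbert space $H\neq\{0\}$. We consider two kinds of filtered probability spaces $\Omega$, which we call \emph{bases}.
\begin{itemize}
\item[(D)] The time set $I$ is countable and linearly ordered, and $\Omega=\R^I$ carries the standard Gaussian product measure and the coordinate filtration.
\item[(C)] The time set is $[0,1]$, and $\Omega$ is the Wiener space of some finite dimension.
\end{itemize}
For $X,Y\in L_2(\Omega;H)$ let
\begin{equation}\label{eq:AW}
\AW_2^2(X,Y)=\min_{\pi\in\cplbc}\E_\pi|X-Y|^2,
\end{equation}
where $\pi$ runs through the bicausal couplings of the underlying filtered spaces. Identifying elements at distance zero gives a separable metric space, denoted by $\Pc_2^I(H)$ in case (D) and by $\mathcal M_2(H)$ in case (C).

For $I=\{1,\dots,N\}$ this space is $\Pc_2^N(H)$, see \cite{BBP,BPS}. For $I=\N$ it describes an infinite horizon. For $I=-\N$ it contains, as a dense subset, the union of the tower $H\subseteq\Pc_2(H)\subseteq\Pc_2^2(H)\subseteq\cdots$ formed by the embeddings $x\mapsto\delta_x$. Finally, $\mathcal M_2(H)$ is the adapted Wasserstein space of square-integrable Brownian martingales.

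\begin{theorem}[Existence of transport regular measures]\label{thm:main}
The space $\Pc_2^I(H)$ carries a transport regular probability if and only if $I$ is well-ordered. In that case it carries one with full support. The space $\mathcal M_2(H)$ carries no transport regular probability.
\end{theorem}

Thus Brenier's theorem extends to an infinite horizon, and indeed to every countable ordinal. It fails for every reference measure as soon as there is one strictly decreasing sequence of times. The failure persists for ordinary laws of processes with their natural filtrations.

\begin{corollary}[Laws on path space]\label{cor:paths}
For every probability $\mu$ on $C([0,1];\R^n)$ with finite second moment there is a martingale law $\nu$ such that
\[
\inf_{\pi\in\cplbc(\mu,\nu)}\iint_0^1|x_t-y_t|^2\,dt\,d\pi(x,y)
\]
has a minimizer which is not induced by a map. One can take for $\nu$ the law of $e\int_0^\cdot\theta\,dW$, where $e$ is a unit vector, $W$ is a real Brownian motion, $\theta$ is adapted to $W$, and $1\le|\theta|\le2$.
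\end{corollary}

The closest earlier results are \cite[Theorem 1.1]{BPS}, which is the case of finite $I$, and the independent treatment of $\Pc_2(H)$ by Pinzi--Savar\'e \cite{PiSa}. The construction in \cite{BPS} uses an $N$-parameter Wiener sheet and backward induction from the last period. Our proof of existence is different and does not use these results.

We now describe the statements about processes from which Theorem \ref{thm:main} follows.

\subsection{Monge solutions and the order of time}

Formula \eqref{eq:AW} makes sense when the \emph{source} $X$ and the \emph{target} $Y$ are defined on arbitrary standard filtered probability spaces with the same time set. We call a coupling \emph{Monge} if $Y$ is almost surely a function on the probability space of $X$. Adapting the terminology of \cite{BPS}, we call $(X,Y)$ a \emph{strict Monge pair} if every optimal coupling is Monge. The function is then unique, because the average of two optimal couplings is optimal.

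\begin{theorem}[Brenier theorem in well-ordered time]\label{thm:pos}
In case \textup{(D)}, the following holds for a comeager set of $X\in L_2(\Omega;H)$. If $Y\in L_2(\Omega;H)$ depends only on the coordinates in a well-ordered subset of $I$, then $(X,Y)$ is a strict Monge pair.
\end{theorem}

In the opposite direction, one family of targets works against all sources.

\begin{theorem}[A universal obstruction]\label{thm:neg}
Consider case \textup{(C)}, or case \textup{(D)} with $I$ not well-ordered. There are a compact metric space $\mathsf A$, a probability $\mathsf m$ on $\mathsf A$, and a continuous map $\alpha\mapsto Y^\alpha\in L_2(\Omega;H)$ with the following properties.
\begin{enumerate}
\item Let $X$ be any source, on any standard filtered probability space. For $\mathsf m$-almost every $\alpha$, some optimal coupling of $X$ and $Y^\alpha$ is not Monge.
\item For every $X$ in a comeager subset of $L_2(\Omega;H)$ and $\mathsf m$-almost every $\alpha$, no optimal coupling of $X$ and $Y^\alpha$ is Monge.
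\end{enumerate}
\end{theorem}

It matters that the targets are defined on the base itself. There are filtrations which cannot be reached from a base by any bicausal map \cite{Ve94,Ts97}, and for these the Monge problem has no competitors. Here competitors exist. In case (C) they are even dense among all bicausal couplings \cite{Em05}. So (2) says that the Monge problem has the Kantorovich value but does not attain it.

The idea behind Theorem \ref{thm:neg} is as follows. By dynamic programming, an optimal coupling can be chosen to treat two states of the target alike whenever they have the same conditional future. Our targets are driven by a Markov chain whose states are long words, and the future depends on a word only up to translation. The coupling then has to select one translate of each word. By hypercontractivity, no selection is stable under changing a small fraction of the letters. We repeat this instability along a decreasing sequence of times, so that the source never determines the state.

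\subsection{Convex potentials in continuous time}

Minimizing \eqref{eq:AW} is equivalent to maximizing the covariance, so we set
\[
\MC(X,Y)=\max_{\pi\in\cplbc}\E_\pi\langle X,Y\rangle,\qquad \phi_Y=\MC(\cdot,Y):L_2(\Omega;H)\to\R .
\]
The function $\phi_Y$ is convex and Lipschitz. It is the analogue of the adapted Lions lift of the maximal covariance in \cite{BPS}. Write $\F$ for the $\sigma$-field of the source.

\begin{theorem}[Brenier theorem on Wiener space]\label{thm:wiener}
In case \textup{(C)} the following hold.
\begin{enumerate}
\item For a comeager set of $X\in L_2(\Omega;H)$ and every target $Y$, on any standard filtered probability space, $\phi_Y$ is Gateaux differentiable at $X$, and every optimal coupling $\pi$ satisfies
\[
\E_\pi[Y\,|\,\F]=\nabla\phi_Y(X).
\]
\item Let $Y\in L_2(\Omega;H)$. If $\phi_Y$ is Fr\'echet differentiable at $X$, then $(X,Y)$ is a strict Monge pair with optimal map $\nabla\phi_Y(X)$. This is the case for a comeager set of $X$.
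\end{enumerate}
\end{theorem}

Hence at a generic point of $L_2(\Omega;H)$ all the functions $\phi_{Y^\alpha}$ are Gateaux differentiable, while by Theorem \ref{thm:neg} there is no point at which all of them are Fr\'echet differentiable. We leave open whether some source in continuous time has, for every target, an optimal coupling that is unique in law though not necessarily Monge.

\subsection{Related literature}

The Monge problem for laws of random measures is studied in \cite{EmPa,PiSa,BPS,Pi26}. For the adapted Wasserstein space in discrete time see \cite{BBP}. In continuous time we use exactly bicausal couplings, as in \cite{CoLi} and in the strict distance of \cite{BBPSZ}. The relaxed distance of \cite{BBPSZ} is not considered here. Cont--Lim \cite{CoLi} describe bicausal Monge maps between laws of diffusions. Denseness of Monge couplings on Wiener space is due to \'Emery \cite{Em05}. The link between Fr\'echet differentiability and optimal maps goes back to Alfonsi--Jourdain \cite{AlJo}, and its use for generic statements to \cite[Section 7.5]{BPS}. Theorem \ref{thm:wiener}(2) combines that idea with \'Emery's theorem.

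The prototype for our targets is Tsirelson's equation \cite{Ts75}. Its solution is not a function of the driving noise, although its filtration is generated by another Brownian motion \cite{EmSc99}. That example concerns one particular noise, whereas we have to deal with whichever noise the source selects. Chains of words that get shorter with time are familiar from Vershik's theory of filtrations \cite{Ve94,EmSc01}. The instability of selections on a noisy cube modulo a group (Lemma \ref{lem:words}) is the mechanism of the Khot--Vishnoi integrality gap \cite{KhVi}. Khot--Naor \cite{KhNa} used quotients of the cube to prove non-embeddability results for transportation metrics.

\subsection{Organization of the paper}

Section \ref{sec:prelim} collects facts on bicausal couplings. Section \ref{sec:pos} proves Theorem \ref{thm:pos}, and Section \ref{sec:wiener} proves Theorem \ref{thm:wiener}. Section \ref{sec:neg} constructs the targets $Y^\alpha$ and proves Theorem \ref{thm:neg}. Section \ref{sec:appl} derives Theorem \ref{thm:main} and Corollary \ref{cor:paths}. The appendix contains the proofs of three standard lemmas.

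\section{Bicausal couplings and noises}\label{sec:prelim}

The purpose of this section is to express couplings with a base in terms of noises, which are easy to modify.

Every time set has an initial element $\bot$. In case (C) this is $0$. In case (D) we adjoin it to $I$, and the base is trivial at $\bot$. A \emph{filtered space} $\FF$ is a standard probability space with a filtration $(\F_t)$ that generates its $\sigma$-field $\F$. The $\sigma$-field $\F_\bot$ need not be trivial. We work modulo null sets, write $\F_{t-}=\bigvee_{s<t}\F_s$, and denote $L_2$-norms by $\|\cdot\|$.

An \emph{extension} of $\FF$ is a filtered space $\HH$ containing a copy of $\FF$ such that $\F_t\subseteq\Hc_t$ and
\[
\E[f\,|\,\Hc_t]=\E[f\,|\,\F_t]\qquad\text{for all } f\in L_2(\F)\text{ and all }t.
\]
Equivalently, $\E[\xi|\F]$ is $\F_t$-measurable for all $\xi\in L_2(\Hc_t)$. A coupling of $\FF$ and $\GG$ is \emph{bicausal} if the product filtration is an extension of both. Every common extension induces a bicausal coupling.

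\begin{lemma}\label{lem:compact}
The bicausal couplings of $\FF$ and $\GG$ form a non-empty convex set. It is compact and metrizable for the topology generated by the maps $\pi\mapsto\E_\pi[fg]$ with $f\in L_2(\F)$ and $g\in L_2(\G)$.
\end{lemma}

In particular, optimal couplings exist, and $\pi\mapsto\E_\pi[Y|\F]$ is weakly continuous. Clearly
\begin{equation}\label{eq:lip}
|\MC(X,Y)-\MC(X,Y')|\le\|X\|\,\|Y-Y'\|.
\end{equation}

\begin{lemma}[Gluing]\label{lem:glue}
Let $\HH^1,\HH^2,\dots$ be extensions of $\FF$. Their conditionally independent product over $\F$, with the filtration $\bigvee_n\Hc^n_t$, is an extension of each $\HH^n$.
\end{lemma}

A \emph{noise} in $\HH$ is a copy $W$ of the coordinate process of the base, such that $\HH$ extends the filtration of $W$. In case (D) this means that each $W_t$ is standard Gaussian, $\Hc_t$-measurable, and independent of $\Hc_{t-}$. In case (C) it means that $W$ is an $\HH$-Brownian motion. The \emph{part of $W$ after $t$} is $(W_s)_{s>t}$ in case (D) and $(W_s-W_t)_{s>t}$ in case (C). It is independent of $\Hc_t$.

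For a source $X$ on $\FF$ and $Y\in L_2(\Omega;H)$, the value $\MC(X,Y)$ is the maximum of $\E\langle X,Y(W)\rangle$ over all noises in all extensions of $\FF$. A maximizer is called an \emph{optimal noise} for $Y$.

Two operations produce new noises from noises $W,W'$ in $\HH$.
\begin{itemize}
\item \emph{Reflection.} Change the sign of the coordinates, respectively the increments, of $W$ on finitely many fixed time intervals.
\item \emph{Switching at $t$ on $A\in\Hc_t$.} On the event $A$, replace the part of $W$ after $t$ by that of $W'$.
\end{itemize}
Switching gives a noise because the new part after $t$ is again independent of $\Hc_t$ and has the right law. Suppose that $R\in L_2(\Omega;H)$ depends only on the part after $t$, and that $W$ is optimal for $R$. Comparing $W$ with the switched noise gives
\begin{equation}\label{eq:cond}
\E[1_A\langle X,R(W)\rangle]\ge\E[1_A\langle X,R(W')\rangle],\qquad A\in\Hc_t .
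\end{equation}

To pass between processes and measures on $\Pc_2^I(H)$ or $\mathcal M_2(H)$, we use an initial parameter. For a standard probability space $U$, let $U\times\Omega$ be the base enlarged by an independent variable $u\in U$ known at time $\bot$. For $X\in L_2(U\times\Omega;H)$ write $X_u=X(u,\cdot)$.

\begin{lemma}\label{lem:disint}
The bicausal couplings of $U\times\Omega$ and $V\times\Omega$ are exactly the measures $\kappa(du,dv)\,\pi_{u,v}$, where $\kappa$ couples $U$ and $V$ and $(\pi_{u,v})$ is a kernel of bicausal couplings of $\Omega$ with itself. Such a coupling is optimal for $X,Y$ if and only if $\kappa$ maximizes $\int\MC(X_u,Y_v)\,d\kappa$ and $\kappa$-almost every $\pi_{u,v}$ is optimal for $X_u,Y_v$. A measurable kernel of optimal $\pi_{u,v}$ exists.
\end{lemma}

\section{Transport regularity in well-ordered time}\label{sec:pos}

In this section we work in case (D). The first step holds for every $I$. It says that, for a generic source, an optimal target is uncorrelated with any extra randomness that arrives at a single time.

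For $t\in I$, fix a countable set $\mathcal D_t$ of bounded functions which is dense among the elements of $L_2(\Omega;H)$ that depend only on the coordinates after $t$.

\begin{lemma}\label{lem:foc}
The following holds for a comeager set of $X\in L_2(\Omega;H)$. Let $W$ be a noise in a filtered space $\HH$, and let $Y\in L_2(\Hc;H)$ satisfy
\[
\E\langle X(\tilde W),Y\rangle\le\E\langle X(W),Y\rangle\quad\text{for all noises $\tilde W$ in $\HH$.}
\]
Let $t\in I$, and let $N$ be standard Gaussian, $\Hc_t$-measurable, and independent of $\Hc_{t-}\vee\sigma(W_t)$. Then $\E[N\langle h(W),Y\rangle]\le0$ for all $h\in\mathcal D_t$.
\end{lemma}

\begin{proof}
Fix $t\in I$, $h\in\mathcal D_t$ and $\eps>0$. Let $O$ be the set of $X$ for which there is $\eta>0$ with the following property. For all $\HH,W,N$ as in the statement and all $Y$ with $\|Y\|\le1$,
\begin{equation}\label{eq:near}
\sup_{\tilde W}\E\langle X(\tilde W),Y\rangle\le\E\langle X(W),Y\rangle+\eta
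\end{equation}
implies $\E[N\langle h(W),Y\rangle]\le\eps$. If $\eta$ works for $X$, then $\eta/2$ works on the ball of radius $\eta/4$ around $X$. So $O$ is open. It suffices to show that $O$ is dense, since we can then intersect over $t$, $h$ and rational $\eps$.

Let $X^0$ depend on the coordinate $W_t$ only through the cell $C$ containing it, for some finite partition of $\R$ into intervals. Such functions are dense. A quantile transformation within each cell identifies $W_t$ with a pair $(C,Z)$, where $Z$ is standard Gaussian and independent of $C$. We claim that $X=X^0+cZh$ belongs to $O$ for every $c>0$.

Assume \eqref{eq:near} and put $p=\langle h(W),Y\rangle$, so that $\|p\|\le\|h\|_\infty$. For $\vartheta\in(0,\pi/2)$, define $\tilde W$ by replacing $(C,Z)$ with $(C,Z\cos\vartheta+N\sin\vartheta)$ and keeping all other coordinates. The variables $C,Z,N$ and the $\sigma$-field $\Hc_{t-}$ are independent, so $\tilde W$ is a noise. The values of $X^0$ and $h$ are unchanged. Hence \eqref{eq:near} gives
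\[
c\sin\vartheta\,\E[Np]-c(1-\cos\vartheta)\,\E[Zp]\le\eta,
\qquad\text{so}\qquad
\E[Np]\le\frac{\eta}{c\sin\vartheta}+\|h\|_\infty\tan\frac\vartheta2 .
\]
The right-hand side is at most $\eps$ if we choose first $\vartheta$ and then $\eta$ small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pos}]
Let $X$ be as in Lemma \ref{lem:foc}, and let $Y$ depend only on the coordinates in the well-ordered set $I_0\subseteq I$. Let $(W,W')$ be an optimal coupling. Write $\F=\sigma(W)$, and write $Y$ for $Y(W')$. Add independent uniform variables $(V_s)_{s\in I_0}$ and set
\[
\Hc_t=\sigma(W_s:s\le t)\vee\sigma(W'_s,V_s:s\in I_0,\ s\le t).
\]
Any noise $\tilde W$ in $\HH$ yields a bicausal coupling, once $(W'_s)_{s\in I_0}$ is completed by fresh independent coordinates outside $I_0$. So the hypothesis of Lemma \ref{lem:foc} holds.

Fix $t\in I_0$ and $h\in\mathcal D_t$. Put $\mathcal B=\Hc_{t-}\vee\sigma(W_t)$ and $q_h=\E[\langle h(W),Y\rangle|\Hc_t]$. Let $Q$ be the conditional quantile function of $q_h$ given $\mathcal B$. Using $V_t$ to break ties, we obtain an $\Hc_t$-measurable uniform variable $U$, independent of $\mathcal B$, with $q_h=Q(U)$. Let $\Phi$ be the standard Gaussian distribution function. Lemma \ref{lem:foc} with $N=\Phi^{-1}(U)$ gives
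\[
0\ge\E[Nq_h]=\E\int_0^1\Phi^{-1}(u)\big(Q(u)-Q(1/2)\big)\,du .
\]
The integrand is non-negative. Therefore $Q$ is almost surely constant, which means that $q_h$ is $\mathcal B$-measurable.

The part of $W$ after $t$ is independent of $\Hc_t$. We may thus view $\E[Y|\Hc_t\vee\F]$ as an $\Hc_t$-measurable random element of the $L_2$-space of that part. Its inner product with $h$ is $q_h$. Since $\mathcal D_t$ is dense, this random element is $\mathcal B$-measurable. Consequently
\begin{equation}\label{eq:nojump}
\E[Y\,|\,\Hc_t\vee\F]=\E[Y\,|\,\Hc_{t-}\vee\F],\qquad t\in I_0 .
\end{equation}

We claim that $\E[Y|\Hc_t\vee\F]=\E[Y|\F]$ for all $t\in I_0$. Otherwise, as $I_0$ is well-ordered, there is a least $t\in I_0$ for which this fails. The $\sigma$-field $\Hc_{t-}\vee\F$ is generated by $\F$ and the increasing family $\Hc_s\vee\F$ with $s\in I_0$, $s<t$. Hence $\E[Y|\Hc_{t-}\vee\F]=\E[Y|\F]$, which contradicts \eqref{eq:nojump}. As $Y$ is measurable with respect to $\F\vee\bigvee_{t\in I_0}\Hc_t$, the claim gives $Y=\E[Y|\F]$.
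\end{proof}

\section{Differentiability of $\MC$ on Wiener space}\label{sec:wiener}

In this section we work in case (C). By Lemma \ref{lem:compact}, $\phi_Y$ is the support function of the convex and weakly compact set
\[
K_Y=\{\E_\pi[Y|\F]:\pi\in\cplbc\}\subseteq L_2(\Omega;H).
\]
So $\partial\phi_Y(X)$ is the set of all $\E_\pi[Y|\F]$ with $\pi$ optimal, and $\phi_Y$ is Gateaux differentiable at $X$ if and only if this set is a singleton. We call a coupling \emph{$\eta$-optimal} if $\E_\pi\langle X,Y\rangle\ge\MC(X,Y)-\eta$.

\begin{proof}[Proof of Theorem \ref{thm:wiener}(1)]
Choose a countable dense set of bounded $h\in L_2(\Omega;H)$, each depending only on the part of the noise after some positive time. Fix such an $h$ and $\eps>0$. Let $O$ be the set of $X$ for which there is $\eta>0$ such that
\[
\E_{\pi^+}\langle h,Y\rangle-\E_{\pi^-}\langle h,Y\rangle\le\eps
\]
for all targets with $\|Y\|\le1$ and all $\eta$-optimal couplings $\pi^+,\pi^-$. As in Lemma \ref{lem:foc}, $O$ is open, and it suffices to show that it is dense.

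Let $X^0$ and $h$ depend only on the part of the noise after $\tau>0$. Such $X^0$ are dense as $\tau$ varies. Write $W^1$ for the first component of $W$. We show that $X=X^0+cW^1_\tau h$ belongs to $O$ for every $c>0$.

Glue $\pi^+$ and $\pi^-$ over the filtered space of $Y$. This gives two noises $W^\pm$. Add an independent noise $B$, and put $p^\pm=\langle h(W^\pm),Y\rangle$. For $s\le\tau$, let $\tilde W$ follow $B$ up to time $s$. Afterwards let it follow the increments of $W^+$ if $B^1_s>0$, and those of $W^-$ otherwise. On the two respective events,
\[
X(\tilde W)=X(W^\pm)+c\,(B^1_s-W^{\pm,1}_s)\,h(W^\pm).
\]
We have $\E\langle X(\tilde W),Y\rangle\le\MC(X,Y)$, and both $\pi^\pm$ are $\eta$-optimal. By the independence of $B$,
\begin{equation}\label{eq:switch}
\sqrt{\frac{s}{2\pi}}\,\big(\E p^+-\E p^-\big)\le\frac\eta c+f(s),
\qquad f(s):=\tfrac12\E\big[W^{+,1}_sp^++W^{-,1}_sp^-\big].
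\end{equation}
By the It\^o isometry and the Riesz representation theorem, $f(s)=\int_0^sq$ for some $q\in L_2([0,1])$ of norm at most $\|h\|_\infty$. Hardy's inequality gives $\int_0^\tau f(s)^2s^{-2}ds\le4\|h\|_\infty^2$. So for every $L>0$ there is $s\in[\tau e^{-L},\tau]$ with $|f(s)|\le2\|h\|_\infty\sqrt{s/L}$. With this $s$, \eqref{eq:switch} yields
\[
\E p^+-\E p^-\le\sqrt{2\pi}\,\Big(\frac{\eta\,e^{L/2}}{c\sqrt\tau}+\frac{2\|h\|_\infty}{\sqrt L}\Big).
\]
Choose first $L$ large and then $\eta$ small.
\end{proof}

For the second part we use the following theorem of \'Emery \cite{Em05}: \emph{if $W,W'$ are Brownian motions of the same finite dimension in a common filtration, then the law of $(W,W')$ is a weak limit of laws of pairs $(W,W^n)$, where $W^n$ is a Brownian motion in the filtration generated by $W$.}

\begin{proof}[Proof of Theorem \ref{thm:wiener}(2)]
Apply \'Emery's theorem to an optimal coupling and put $Z_n=Y(W^n)$. Then $Z_n\in K_Y$, $\|Z_n\|=\|Y\|$, and $\eta_n:=\phi_Y(X)-\E\langle X,Z_n\rangle\to0$. Let $Z$ be the Fr\'echet derivative of $\phi_Y$ at $X$. For every $h\in L_2(\Omega;H)$,
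\[
\E\langle h,Z_n-Z\rangle\le\phi_Y(X+h)-\phi_Y(X)-\E\langle h,Z\rangle+\eta_n=o(\|h\|)+\eta_n .
\]
Taking the supremum over $\|h\|=r$ and letting $n\to\infty$ and then $r\to0$, we get $Z_n\to Z$ in norm. Thus every optimal $\pi$ satisfies $\|\E_\pi[Y|\F]\|=\|Z\|=\|Y\|$, and so $Y=Z$ holds $\pi$-almost surely. Finally, a continuous convex function on a Hilbert space is Fr\'echet differentiable on a dense $G_\delta$ set \cite[Theorem 18.3]{BaCo}.
\end{proof}

\section{Construction of targets without Monge solutions}\label{sec:neg}

The goal of this section is to prove Theorem \ref{thm:neg}.

\subsection{Words modulo translation}

Given positive integers $m,b,r$, consider the multiplicative group $G=\{\pm1\}^m$, the alphabet $A=\{\pm1\}^b$, and the set of \emph{words} $S=A^G$. A word consists of $b|G|$ bits, and we multiply words bitwise. The \emph{translate} of $w$ by $g\in G$ is the word $w^g(h)=w(gh)$. The translates of $w$ form its \emph{orbit}. A \emph{selector} is a map $s:S\to S$ which is constant on orbits and sends each word to one of its translates. The \emph{agreement} of two words is
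\[
\agr(w,w')=|G|^{-1}\,\#\{h\in G:w(h)=w'(h)\}.
\]
A \emph{mask} is a random word whose bits are independent and equal to $-1$ with probability $2^{-r}$.

\begin{lemma}\label{lem:words}
For every $\eps>0$ there are $m,b,r$ with the following properties. Let $a,a'$ be uniformly distributed words and $\xi,\xi'$ masks, all independent. Then
\begin{enumerate}
\item $b2^{-r}\le\eps$, so a mask changes any given letter with probability at most $\eps$;
\item $\E\agr\big(s(a\xi),s(a\xi')\big)\le\eps$ for every selector $s$;
\item $\E\max_{g\in G}\agr\big(a,(a')^g\big)\le\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $b$ with $2^{1-b}\le\eps/2$, and then $r$ satisfying (1). We show that (2) and (3) hold for large $m$. Put $w=a\xi$ and $w'=a\xi'$.

Let $S^*=s(S)$. A translation other than the identity is an involution of $G$ without fixed points, so it fixes $2^{b|G|/2}$ words. By Burnside's lemma,
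\[
|S^*|/|S|\le|G|^{-1}+2^{-b|G|/2}\le2/|G|.
\]
The operator $Tf(a)=\E f(a\xi)$ is the noise operator on the cube $S$ with correlation $\varrho=1-2^{1-r}\in[0,1)$. Bonami's hypercontractive inequality \cite[Chapter 9]{OD} states that $\|Tf\|_{L_2}\le\|f\|_{L_{1+\varrho^2}}$. Hence
\[
\P(w\in S^*,\,w'\in S^*)=\|T1_{S^*}\|_{L_2}^2\le(2/|G|)^{2/(1+\varrho^2)} .
\]
The law of $(w,w')$ is invariant under simultaneous translation. So the probability that some $g$ satisfies both $s(w)=w^g$ and $s(w')=(w')^g$ is at most $|G|(2/|G|)^{2/(1+\varrho^2)}$. Outside this event,
\[
\agr(s(w),s(w'))\le\max_{g\ne1}\agr(w,(w')^g).
\]

For $g\ne1$, split $G$ into the pairs $\{h,gh\}$. This shows that $\agr(w,(w')^g)$ is the average of $|G|/2$ independent $[0,1]$-valued variables with mean $2^{-b}$. By Hoeffding's inequality, it exceeds $2^{1-b}$ with probability at most $\exp(-4^{-b}|G|)$. The expectation in (2) is therefore at most
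\[
2^{1-b}+|G|\exp(-4^{-b}|G|)+|G|(2/|G|)^{2/(1+\varrho^2)} .
\]
The last two terms tend to $0$ as $m\to\infty$. For the independent words $a,a'$, the Hoeffding bound holds for all $g\in G$, which gives (3).
\end{proof}

Set $|S_0|=1$. For $k=1,2,\dots$ apply the lemma with
\begin{equation}\label{eq:eps}
\eps_k=4^{-k}/|S_{k-1}|,
\end{equation}
and denote the resulting objects by $m_k,b_k,r_k,G_k,A_k,S_k$. Let $\mathsf A=\prod_{k\ge1}S_k$, and let $\mathsf m$ be the product of the uniform measures. For $\alpha\in\mathsf A$, let $\nu_k$ be the law of $\alpha_k\xi$, where $\xi$ is a mask in $S_k$. It depends on $\alpha$ only through $\alpha_k$.

Fix a representative in every orbit. For $w\in S_k$ with representative $\bar w$, choose $\gamma(w)\in G_k$ with $w=\bar w^{\gamma(w)}$, taking $\gamma(\bar w)=1$. Also fix a function $\sigma_k:S_k\to[1,2]$ that is constant on orbits and takes different values on different orbits.

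\subsection{The targets}\label{sec:targets}

In case (D), choose $t_0>t_1>\cdots$ in $I$ and put $\Delta_i=2^{-i/2}W_{t_{i-1}}$. In case (C), put $t_i=2^{-i}$ and $\Delta_i=W^1_{t_{i-1}}-W^1_{t_i}$. In both cases $\Delta_i$, $i\ge1$, is a centered Gaussian variable of variance $2^{-i}$, determined by the noise on the \emph{block} $(t_i,t_{i-1}]$.

We group the blocks into \emph{levels}. Level $1$ is the last in time, and level $k+1$ immediately precedes level $k$. Level $k$ is entered with a word $w\in S_k$ and consists of three consecutive \emph{stages}.
\begin{itemize}
\item[(T)] \emph{Translation.} This stage has $m_k$ blocks. The signs of their increments $\Delta_i$ form an element $g\in G_k$. The state changes from $w$ to $v=w^g$.
\item[(L)] \emph{Labelling.} This stage has $m_k$ blocks, whose signs form $h\in G_k$. The state changes from $v$ to the \emph{label} $j=(h,v(h))\in G_k\times A_k$.
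\item[(N)] \emph{New word.} This stage is omitted for $k=1$. It is divided into disjoint time intervals, called \emph{slots}, one for each possible label. Slot $j$ produces a mask $\xi_j\in S_{k-1}$: each bit has $r_{k-1}$ blocks of its own and equals $-1$ if all their increments are negative. The state changes from $j$ to $\alpha_{k-1}\xi_j$.
\end{itemize}
To each block $i$ we attach a coefficient $\theta_i$. On the $n$-th block of a stage (T) entered with $w\in S_k$, it is $\sigma_k(w)\gamma_n(w)$. On all other blocks it is $1$.

A \emph{node} $z$ consists of a stage of some level $k$, a state in which this stage is entered, and the values $\alpha_1,\dots,\alpha_{k-1}$. There are countably many nodes. Fix a unit vector $e\in H$. Run the chain from $z$ and put
\[
R_z=e\sum\theta_i\Delta_i,
\]
where the sum extends over the finitely many blocks from that stage onwards. We write $R_{k,w}$ when $z$ is the stage (T) of level $k$, entered with $w$.

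\begin{lemma}\label{lem:target}
For every $\alpha\in\mathsf A$ there are random words $w_k\sim\nu_k$ on $\Omega$, $k\ge1$, such that $w_k$ is a function of the increments before level $k$, and level $k+1$ turns $w_{k+1}$ into $w_k$. With the corresponding coefficients, let
\[
Y^\alpha=e\sum_{i\ge1}\theta_i\Delta_i .
\]
Then $\alpha\mapsto Y^\alpha\in L_2(\Omega;H)$ is continuous, and
\begin{equation}\label{eq:forget}
\lim_{k\to\infty}\sum_{w\in S_k}\nu_k(w)\,\|Y^\alpha-R_{k,w}\|=0 .
\end{equation}
\end{lemma}

\begin{proof}
We use coupling from the past \cite{PrWi}. The word leaving level $k+1$ has law $\nu_k$, whatever word enters that level. If level $k$ is entered with a word $\alpha_k\xi\sim\nu_k$ that is independent of its increments, the label is $(h,\alpha_k(gh)\xi(gh))$. By Lemma \ref{lem:words}(1), it agrees with the label obtained from the word $\alpha_k$, except with probability at most $\eps_k$.

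Let $(w_k^{(n)})_{k\le n}$ be the chain started with $\alpha_n$ at level $n$. By the above, $w^{(n+1)}_k=w^{(n)}_k$ for all $k<n$, except with probability at most $\eps_n$. By the Borel--Cantelli lemma, $w_k=\lim_nw^{(n)}_k$ exists almost surely. These words have the stated properties.

For the same reason, $Y^\alpha$ and $R_{k,\alpha_k}$ have the same coefficients on the levels $k-1,\dots,1$, except with probability at most $\eps_k$. This is also true of $R_{k,w}$ and $R_{k,\alpha_k}$, on average over $w\sim\nu_k$. All coefficients are bounded by $2$, and $\sum_i|\Delta_i|\in L_2$. This gives \eqref{eq:forget}. It also gives $\|Y^\alpha-R_{k,\alpha_k}\|\to0$ uniformly in $\alpha$. Continuity follows, since $R_{k,\alpha_k}$ depends only on $\alpha_1,\dots,\alpha_k$.
\end{proof}

Write $o_k$ for the orbit of $w_k$. For a noise $W$ in $\HH$ and $Y=Y^\alpha(W)$ we have
\begin{equation}\label{eq:read}
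e\,\theta_i\Delta_i=\E[Y|\Hc_{t_{i-1}}]-\E[Y|\Hc_{t_i}],\qquad
\theta_i^2=2^i\,\E[(\theta_i\Delta_i)^2|\Hc_{t_i}] .
\end{equation}
In an extension of $\FF$, these conditional expectations preserve $\F$-measurability. Since $\sigma_k$ separates orbits, we conclude that \emph{under a Monge coupling every $o_k$ is $\F$-measurable}.

\subsection{Dynamic programming}

Fix a source $X$ on a filtered space $\FF$. For every node $z$ choose an optimal noise $W^z$ for $R_z$. By Lemma \ref{lem:glue}, we may take all of them in one extension $\HH$ of $\FF$.

At the stages (T) we make a symmetric choice. Reflecting a noise on the blocks $n$ of this stage with $\gamma_n(w)=-1$ turns $g$ into $\gamma(w)g$, and $w^{\gamma(w)g}=\bar w^g$. So the chain started from $w$ with the reflected noise has the same next state and the same terms $\theta_i\Delta_i$ as the chain started from $\bar w$ with the original noise. The reflection of the noise chosen for $R_{k,\bar w}$ is therefore optimal for $R_{k,w}$, and we choose it.

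For each node $z$, consider the state at the end of its stage when the stage is driven by $W^z$. This defines random maps
\[
\mathsf T_k:S_k\to S_k,\qquad \mathsf L_k:S_k\to G_k\times A_k,\qquad \mathsf N_k:G_k\times A_k\to S_{k-1},
\]
each of which is known at the end of its stage. Put $\Psi_k=\mathsf N_k\circ\mathsf L_k\circ\mathsf T_k$ for $k\ge2$. Two facts are essential. By the symmetric choice, $\mathsf T_k$ is a selector. Moreover, the three maps depend on $\alpha_1,\dots,\alpha_{k-1}$ but \emph{not} on $\alpha_k$.

Define a noise $\hat W^z$ by induction on the number of remaining stages. It follows $W^z$ until the end of the stage of $z$. If the next node is $z'$, it then switches to $\hat W^{z'}$. Under $\hat W^z$, the states evolve by the maps $\mathsf T_k,\mathsf L_k,\mathsf N_k$.

\begin{lemma}\label{lem:dpp}
The noise $\hat W^z$ is optimal for $R_z$.
\end{lemma}

\begin{proof}
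For the last stage, $\hat W^z=W^z$. Otherwise let $A_{z'}$ be the event that the next node is $z'$. Then
\[
R_z(\hat W^z)-R_z(W^z)=\sum_{z'}1_{A_{z'}}\big(R_{z'}(\hat W^{z'})-R_{z'}(W^z)\big).
\]
By induction and \eqref{eq:cond}, each summand has non-negative expected inner product with $X$.
\end{proof}

The next lemma shows that words with little agreement are spread out by $\Psi_k$. We write $|\cdot|_1$ for the $\ell^1$-norm of a signed measure on a finite set.

\begin{lemma}\label{lem:spread}
Let $k\ge2$. In any extension of $\HH$, let $\lambda$ be a random probability on $S_k$ that is known at the beginning of level $k$. Then
\[
\E\big|(\Psi_k)_\#\lambda-\nu_{k-1}\big|_1\le\Big(|S_{k-1}|\;\E\iint\agr(\mathsf T_kw,\mathsf T_kw')\,\lambda(dw)\lambda(dw')\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Write $\mathsf L_kv=(h_v,v(h_v))$. Each $h_v$ is uniform on $G_k$ and independent of the information at the beginning of stage (L). If $\mathsf L_kv=\mathsf L_kv'$, then $v(h_v)=v'(h_v)$, and this event has conditional probability $\agr(v,v')$. Hence $p=(\mathsf L_k\circ\mathsf T_k)_\#\lambda$ satisfies
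\begin{equation}\label{eq:coll}
\E\sum_jp(j)^2\le\E\iint\agr(\mathsf T_kw,\mathsf T_kw')\,\lambda(dw)\lambda(dw') .
\end{equation}

The word $\mathsf N_kj$ has law $\nu_{k-1}$. It is independent of the information at the beginning of slot $j$, and it is known at the end of that slot. The slots are disjoint. So, although different labels use different noises, the words $\mathsf N_kj$ are independent of each other and of $p$. For $w\in S_{k-1}$ it follows that
\[
\E\Big(\sum_jp(j)\big(1_{\{\mathsf N_kj=w\}}-\nu_{k-1}(w)\big)\Big)^2\le\nu_{k-1}(w)\,\E\sum_jp(j)^2 .
\]
Take square roots, sum over $w$, and use the Cauchy--Schwarz inequality and \eqref{eq:coll}.
\end{proof}

Let $\bar\nu_k$ be the law of the orbit of a word with law $\nu_k$, and define
\[
\zeta_k(\alpha)=\E\big|(\Psi_k)_\#\nu_k-\nu_{k-1}\big|_1,\qquad
D_l(\alpha)=\sum_{k>l}\zeta_k(\alpha),\qquad
\chi_l(\alpha)=\sum_o\bar\nu_l(o)^2 .
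\]

\begin{lemma}\label{lem:ae}
For $\mathsf m$-almost every $\alpha$ we have $D_l(\alpha)\to0$ and $\chi_l(\alpha)\to0$. For all $\alpha$ and $k>l$,
\begin{equation}\label{eq:tele}
\E\big|(\Psi_{l+1}\circ\cdots\circ\Psi_k)_\#\nu_k-\nu_l\big|_1\le D_l(\alpha).
\end{equation}
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:spread} with $\lambda=\nu_k$ and average over $\alpha_k$. Since the random selector $\mathsf T_k$ does not depend on $\alpha_k$, Lemma \ref{lem:words}(2) applies to each of its realizations. With Jensen's inequality and \eqref{eq:eps},
\[
\int\zeta_k\,d\mathsf m\le(|S_{k-1}|\eps_k)^{1/2}=2^{-k}.
\]
A selector sends two words of the same orbit to the same word. So Lemma \ref{lem:words}(2) also gives $\int\chi_l\,d\mathsf m\le\eps_l$. Both bounds are summable, which proves the first claim. Inequality \eqref{eq:tele} follows by telescoping, because push-forwards contract $|\cdot|_1$.
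\end{proof}

\subsection{Proof of Theorem \ref{thm:neg}}

\begin{proof}[Proof of (1)]
Fix $\alpha$ with $D_l(\alpha)\to0$ and $\chi_l(\alpha)\to0$. Enlarge $\HH$ by an independent noise $B$. For $k\ge2$, consider the noise that follows $B$ until the beginning of level $k$ and then switches to $\hat W^z$, where $z$ is the node given by the word $w_k(B)$. Let $\pi_k$ be its coupling with $\FF$.

The word $w_k(B)$ has law $\nu_k$ and is independent of $\Hc$. The terms $\theta_i\Delta_i$ before level $k$ are centered and independent of $X$. By Lemma \ref{lem:dpp}, \eqref{eq:lip} and \eqref{eq:forget},
\[
\E_{\pi_k}\langle X,Y^\alpha\rangle=\sum_w\nu_k(w)\,\MC(X,R_{k,w})\longrightarrow\MC(X,Y^\alpha).
\]
By Lemma \ref{lem:compact}, $(\pi_k)$ has a limit point $\pi$, which is then optimal.

For $l<k$, the conditional law of $w_l$ given $\Hc$ in this construction is $(\Psi_{l+1}\circ\cdots\circ\Psi_k)_\#\nu_k$. Passing to orbits and conditioning on $\F$, we obtain from \eqref{eq:tele}
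\begin{equation}\label{eq:indep}
\sum_o\E\big|\pi_k(o_l=o\,|\,\F)-\bar\nu_l(o)\big|\le D_l(\alpha).
\end{equation}
Here $o_l$ is a fixed function on $\Omega$. So the left-hand side is lower semicontinuous in the coupling, and \eqref{eq:indep} also holds for $\pi$. If $\pi$ were Monge, $o_l$ would be $\F$-measurable, and the left-hand side would equal $2(1-\chi_l(\alpha))$. This is impossible for large $l$.
\end{proof}

\begin{proof}[Proof of (2)]
Let $X\in L_2(\Omega;H)$ be such that $(X,R_z)$ is a strict Monge pair for every node $z$. These $X$ form a comeager set. In case (D) this follows from Theorem \ref{thm:pos}, since $R_z$ depends on finitely many coordinates. In case (C) it follows from Theorem \ref{thm:wiener}(2), since there are countably many nodes.

\emph{Step 1: under every optimal noise for $Y^\alpha$ we have $w_{k-1}=\Psi_k(w_k)$.}
Two optimal noises for $R_z$ in a common extension give the same value of $R_z$. As in \eqref{eq:read}, they give the same terms $\theta_i\Delta_i$. Each $\theta_i$ is non-zero and determined by $z$ and the earlier increments. By induction, the two noises have the same increments $\Delta_i$ from the stage of $z$ onwards.

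Let $W$ be an optimal noise for $Y^\alpha$, glued to $\HH$. Let $A$ be the event that its chain passes through the node $z$, and let $t$ be the starting time of that stage. On $A$, exchange the parts of $W$ and $W^z$ after $t$. This leaves the sum $Y^\alpha(W)+R_z(W^z)$ unchanged, so both new noises are optimal for their respective targets. By the previous paragraph, $W$ and $W^z$ have the same increments $\Delta_i$ after $t$ on $A$. Thus the states of $W$ evolve by the maps $\mathsf T_k,\mathsf L_k,\mathsf N_k$.

\emph{Step 2: many parameters with nearly the same map.}
Suppose that the set of $\alpha$ admitting an optimal Monge coupling is not contained in a null set. Choose one such coupling for each of these $\alpha$. Under it, $o_l$ equals an $\F$-measurable variable $o_l^\alpha$. The $\F$-measurable variables with values in a finite set form a separable space for convergence in probability. Together with Lemma \ref{lem:ae}, this yields a level $l$, an $\F$-measurable orbit $o^*$, and a set $\mathsf B$ of such parameters, not contained in a null set, such that
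\begin{equation}\label{eq:B}
D_l(\alpha)\le\tfrac14,\qquad\max_o\bar\nu_l(o)\le\tfrac14,\qquad\P(o_l^\alpha\ne o^*)\le\tfrac18\qquad\text{for all }\alpha\in\mathsf B .
\end{equation}

For all large $k$ there is a prefix $(\alpha_1,\dots,\alpha_{k-1})$ for which the set
\[
E=\{a\in S_k:(\alpha_1,\dots,\alpha_{k-1},a)\text{ extends to an element of }\mathsf B\}
\]
has at least $|S_k|/2$ elements. Indeed, if this failed for $n$ different values of $k$, then $\mathsf B$ would be covered by cylinders of total measure at most $2^{-n}$. Fix such a prefix, with $k>l+1$ and $\sqrt6\,2^{-k}\le\frac14$.

\emph{Step 3: contradiction.}
For each $a\in E$, pick a corresponding element of $\mathsf B$ and glue its optimal Monge coupling to $\HH$. Denote its words by $w_{n,a}$, and put $\lambda_n=|E|^{-1}\sum_{a\in E}\delta_{w_{n,a}}$. The maps $\Psi_n$ with $n\le k$ depend only on the common prefix. So Step 1 gives
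\[
\lambda_l=(\Psi_{l+1}\circ\cdots\circ\Psi_k)_\#\lambda_k .
\]
For $a,a'\in E$,
\[
\agr(\mathsf T_kw_{k,a},\mathsf T_kw_{k,a'})\le\max_g\agr\big(a,(a')^g\big)+\big(1-\agr(w_{k,a},a)\big)+\big(1-\agr(w_{k,a'},a')\big).
\]
By Lemma \ref{lem:words}(3), the average of the first term over $E\times E$ is at most $4\eps_k$. Since $w_{k,a}$ has the law of $a\xi$, each of the other two terms has expectation at most $\eps_k$. Lemma \ref{lem:spread} now gives $\E|\lambda_{k-1}-\nu_{k-1}|_1\le\sqrt6\,2^{-k}$. Using \eqref{eq:tele} with $k-1$ in place of $k$, and \eqref{eq:B}, we obtain
\[
\E|\lambda_l-\nu_l|_1\le\tfrac14+\tfrac14=\tfrac12 .
\]
On the other hand, by \eqref{eq:B}, the orbit $o^*$ has expected $\lambda_l$-mass at least $\frac78$ and $\nu_l$-mass at most $\frac14$. Hence $\E|\lambda_l-\nu_l|_1\ge\frac58$, a contradiction.
\end{proof}

\section{Application to Wasserstein spaces and to laws of processes}\label{sec:appl}

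\subsection{Proof of Theorem \ref{thm:main}}

Let $\mathcal X$ be $\Pc_2^I(H)$ or $\mathcal M_2(H)$, and write $[X]\in\mathcal X$ for the class of $X\in L_2(\Omega;H)$. We have $\AW_2^2(X,Y)=\|X\|^2+\|Y\|^2-2\MC(X,Y)$ and $\|X\|=\AW_2(X,0)$. So a transport plan on $\mathcal X$ is optimal if and only if it maximizes the integral of $\MC$.

The quotient map is a continuous surjection from a Polish space. By the Jankov--von Neumann theorem \cite[Theorem 18.1]{Ke}, it has a universally measurable section. Hence every probability on $\mathcal X$ with finite second moment is the law of $[X_u]$ for some $X\in L_2(U\times\Omega;H)$, where $U$ is the real line with the standard Gaussian measure.

\begin{proof}[Existence]
Let $I$ be well-ordered. The set obtained by adjoining a new least element to $I$ is again well-ordered. Its base is $U\times\Omega$, with the same bicausal couplings as in Lemma \ref{lem:disint}. By Theorem \ref{thm:pos}, a comeager set of $X\in L_2(U\times\Omega;H)$ forms a strict Monge pair with every $Y\in L_2(U\times\Omega;H)$. For each non-empty open $O\subseteq L_2(\Omega;H)$, the condition $\P(X_u\in O)>0$ is open and dense. So we can choose such an $X$ for which the law $\Lambda$ of $[X_u]$ has full support.

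Let $Q$ be the law of $[Y_v]$. Every coupling $\kappa$ of $u$ and $v$ induces a plan in $\cpl(\Lambda,Q)$. Conversely, every plan $\Pi$ is induced by the coupling $\kappa$ obtained by first drawing the two classes from $\Pi$, and then drawing $u$ given $[X_u]$ and $v$ given $[Y_v]$ independently. By Lemmas \ref{lem:compact} and \ref{lem:disint}, an optimal plan exists.

Let $\Pi$ be any optimal plan, and lift it to $\kappa$ in this way. By Lemma \ref{lem:disint}, $\kappa$ extends to an optimal coupling of $X$ and $Y$. Under this coupling, $Y=T$ for some function $T$ on the source space. Conditioning on $(u,v)$ gives $[Y_v]=[T_u]$. So $[Y_v]$ is a function of $u$. It is also conditionally independent of $u$ given $[X_u]$, and is therefore a function of $[X_u]$. Thus every optimal plan is induced by a map. Since optimal plans form a convex set, there is only one.
\end{proof}

\begin{proof}[Non-existence]
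Consider case (C), or case (D) with $I$ not well-ordered. Let $\Lambda$ be the law of $[X_u]$. Apply Theorem \ref{thm:neg}(1) to the source $X$ on $U\times\Omega$. We obtain $Y\in L_2(\Omega;H)$ and an optimal coupling $\pi$ such that $Z=\E_\pi[Y|\F]$ satisfies $\|Z\|<\|Y\|$. By Lemma \ref{lem:disint}, with $V$ a single point, almost every conditional coupling $\pi_u$ is optimal for $X_u$ and $Y$. Under $\pi_u$, the conditional expectation of $Y$ given the source is $Z_u$.

Let $X'\in L_2(\Omega;H)$. Glue any bicausal coupling of $X'$ and $Z_u$ to $\pi_u$, over the space of $Z_u$. By conditional independence, $\E\langle X',Z_u\rangle=\E\langle X',Y\rangle$. Hence
\[
\MC(X',Z_u)\le\MC(X',Y)\quad\text{for all }X',\qquad
\MC(X_u,Z_u)\ge\E\langle X_u,Z_u\rangle=\MC(X_u,Y).
\]
Let $\Pi$ be the average of the laws of $([X_u],[Y])$ and $([X_u],[Z_u])$, and let $Q$ be its second marginal. By the first inequality, every plan in $\cpl(\Lambda,Q)$ has $\MC$-value at most $\int\MC(\cdot,Y)\,d\Lambda$. By the second, $\Pi$ attains this value, so it is optimal.

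Almost every conditional law of $\Pi$ given the first coordinate has mass at least $\frac12$ at $[Y]$. If $\Pi$ were induced by a map, then $[Z_u]=[Y]$ almost surely, contradicting $\|Z\|<\|Y\|$. So $\Lambda$ is not transport regular.
\end{proof}

\subsection{Naturally filtered processes}

\begin{proof}[Proof of Corollary \ref{cor:paths}]
Take the one-dimensional Wiener space as base, with filtration $\GG$, and let $H=\R^n$. Let $\FF$ be the canonical filtration under $\mu$, and put $X=\int_0^1x_t\,dt$. Choose $\alpha$ as in Theorem \ref{thm:neg}(1). Let $\nu$ be the law of
\[
M_t=\E[Y^\alpha|\G_t]=e\int_0^t\theta\,dW,
\]
where $\theta=\theta_i$ on the $i$-th block.

We first check that $\GG$ is an extension of the natural filtration of $M$. The process $B=\int\operatorname{sgn}(\theta)\,dW$ is a $\GG$-Brownian motion, and $M=e\int|\theta|\,dB$. In a stage (T) entered with $w$, the signs of the increments of $B$ form $\gamma(w)g$, and the next state is $w^g=\bar w^{\gamma(w)g}$. In the other stages, $B$ and $W$ have the same increments. So $o_k$ and the increments of $B$ from level $k$ onwards determine $|\theta|$ from level $k$ onwards.

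Let $t>0$ lie in level $k$. Through its quadratic variation, the path $M|_{[0,t]}$ determines $o_k$ and $B|_{[0,t]}$. Therefore $M$ is a function of $M|_{[0,t]}$ and of the increments of $B$ after $t$. The latter are independent of $\G_t$. This proves the extension property, which is trivial at $t=0$.

Consequently, every bicausal coupling of $\FF$ and $\GG$ induces an element of $\cplbc(\mu,\nu)$. By Lemma \ref{lem:glue}, applied over the filtration of $M$, every element of $\cplbc(\mu,\nu)$ arises in this way. Under such a coupling $M$ is a martingale in the joint filtration, so
\[
\E\int_0^1\langle x_t,M_t\rangle\,dt=\E\langle X,Y^\alpha\rangle .
\]
The coupling from Theorem \ref{thm:neg}(1) thus induces a minimizer in $\cplbc(\mu,\nu)$. Under this minimizer, $M_1=Y^\alpha$ is not a function of $x$.
\end{proof}

\appendix
\section{Auxiliary results}

\begin{proof}[Proof of Lemma \ref{lem:compact}]
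Realize both probability spaces on Polish spaces. The set of all couplings is weakly compact and metrizable. The marginals are fixed and bounded continuous functions are dense in $L_2$. So the maps $\pi\mapsto\E_\pi[fg]$ are weakly continuous. They separate points and hence generate the weak topology. Bicausality means that
\begin{equation}\label{eq:bc}
\E_\pi\big[(f-\E[f|\F_t])\,g\big]=0\qquad\text{for all }t,\ f\in L_2(\F),\ g\in L_2(\G_t),
\end{equation}
together with the same condition with the roles exchanged. These conditions are linear and closed, and the product coupling satisfies them.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:glue}]
Let $f\in L_2(\Hc^1)$ satisfy $\E[f|\Hc^1_t]=0$. For $n\le m$, let $\xi_n$ be bounded and $\Hc^n_t$-measurable. By conditional independence,
\[
\E\Big[f\prod_{n=1}^m\xi_n\Big]=\E\Big[f\,\xi_1\prod_{n=2}^m\E[\xi_n|\F]\Big].
\]
Each $\E[\xi_n|\F]$ is $\F_t$-measurable, so the right-hand side vanishes. Thus $f$ is orthogonal to $L_2(\bigvee_n\Hc^n_t)$. The other indices are treated in the same way.
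\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:disint}]
A coupling is bicausal if and only if both coordinate processes are noises in the joint filtration, in which $(u,v)$ is known at time $\bot$. Equivalently, each of the two processes is independent of $(u,v)$, and \eqref{eq:bc} and its counterpart hold for them conditionally on $(u,v)$. It suffices to test countably many $f,g,t$. In case (C), rational $t$ suffice because Brownian martingales are continuous in $L_2$. This proves the first claim.

The map $(X',Y',\pi)\mapsto\E_\pi\langle X',Y'\rangle$ is jointly continuous, and $\pi$ ranges over a compact metric space. By the measurable maximum theorem \cite[Theorem 18.19]{AlBo}, there is a Borel choice of maximizers. The remaining claims follow by integrating over $(u,v)$.
\end{proof}

\end{document}
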